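# Every Linear Bandit Policy Can Be Simulated Privately at a Tight Additive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of imposing pure $\varepsilon$-differential privacy ($\varepsilon$-DP) on an arbitrary policy for a $d$-dimensional linear bandit. We construct an $\varepsilon$-DP policy, DP-SIM, for rewards in $[0,1]$. It takes as a black box any adaptive policy with budget $n$ for Gaussian noise, and reproduces the law of that policy's entire transcript, on every instance, to within total variation distance $\delta$. Its budget is
$$O\Big(n+\frac1\varepsilon\min\big\{n,\sqrt{dn\log(d/\delta)}\big\}\Big),$$
with no hidden logarithm and no dependence on the number of arms. We prove a lower bound that matches this up to a universal constant and holds already for best arm identification. Thus every fixed-budget guarantee for Gaussian linear bandits has a private counterpart, and the worst-case price of privacy is determined. A second version of DP-SIM pays for each simulated pull with a constant number of pulls of the same arm, plus a number proportional to that arm's confidence width divided by $\varepsilon$, in expectation. It therefore transfers regret bounds as well. A third version replaces $d$ by the information gain and applies to kernel bandits.

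## 1 Introduction

In a linear bandit, the mean reward of each arm is an unknown linear function of a known feature vector. Many policies are available for this model, both for regret minimisation (Abbasi-Yadkori et al., 2011) and for best arm identification, or BAI (Soare et al., 2014; Fiez et al., 2019; Yang and Tan, 2022). When rewards are personal data, the arms pulled and the final answer should be differentially private. Private policies with small overhead have generally been designed and analysed one problem at a time.

**Motivation:** Chen et al. (2024) gave a private policy for fixed-budget BAI in linear bandits. Its hardness parameter is a non-private term plus a term proportional to $1/\varepsilon$. They also found that the guarantee of a natural private version of the policy of Yang and Tan (2022) loses an unbounded factor. They left the private use of G-optimal and $\mathcal{XY}$-adaptive allocations to future work. These findings raise a general question. *If a task can be carried out with $n$ pulls without privacy, how many pulls does it need with privacy?*

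**Problem Setup:** We are given an arbitrary non-private policy. We seek a private policy that interacts with the real bandit and supplies the given policy with synthetic rewards. These rewards should have nearly the joint law that a Gaussian bandit with the same means would produce. Every probabilistic guarantee of the given policy then carries over without a new analysis.

**Overview of Prior Works:** For unstructured bandits, Shariff and Sheffet (2018) and Sajed and Sheffet (2019) determined the order of the private regret, and Azize et al. (2025) found its leading constant for Bernoulli arms. Jourdan and Azize (2025) treat fixed-confidence BAI. Chen et al. (2026) study fixed-budget error exponents, with an upper bound for a conditional notion of error. For linear bandits, Hanna et al. (2022) and Chen et al. (2024) obtain additive privacy costs for specific elimination policies. Azize and Basu (2022) prove lower bounds through total variation.

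General-purpose reductions add noise to single rewards or to batches (Agarwal and Singh, 2017; Asi et al., 2025). They apply even to adversarial rewards, but multiply the regret by a power of $1/\varepsilon$. Private sampling from a fixed distribution was studied by Raskhodnikova et al. (2021) and, for several samples, by Cheu and Nayak (2025). In our problem, each sample may be requested adaptively from a different arm. We know of no earlier black-box reduction for linear bandits with a lower-order privacy cost.

**Our Contributions:** We answer the question above up to a universal constant in the worst case (Theorems 4.2 and 4.7). We also give a pull-by-pull bound that covers regret (Theorem 4.5) and a dimension-free bound (Theorem 4.6). The main upper bound rests on two lemmas:

1. Any adaptive Gaussian experiment with $n>d$ pulls can be reproduced *exactly* from at most $7d$ averages, each of $\lceil n/d\rceil$ pulls of one arm (Lemma 4.3).
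2. Such an average can be synthesised from bounded rewards under *pure* DP, with exponentially small error (Lemma 3.3).

Several tools are borrowed. The exchange argument for our initial design is known (Madan et al., 2019; Bhaskara et al., 2023). Splitting a Gaussian statistic into independent parts is called data thinning (Neufeld et al., 2024). Our sampling rules draw on determinant doubling (Abbasi-Yadkori et al., 2011) and online row sampling (Cohen et al., 2016). Lemma 3.3 uses shuffled randomised responses (Cheu et al., 2019), a Lipschitz envelope related to that of Borgs et al. (2018), and Poisson rejection sampling (Beskos et al., 2006).

## 2 Notations and Preliminaries

There are $K$ arms with known feature vectors $\mathbf a_1,\dots,\mathbf a_K$, which without loss of generality span $\mathbb R^d$. We refer to an arm by its vector. An *instance* consists of $\theta\in\mathbb R^d$ and reward distributions on $[0,1]$ with means $\mu_i=\mathbf a_i^\top\theta$. All rewards are independent.

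Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/8]$. The letters $C,c$ denote positive universal constants that may change between occurrences. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**The Fixed-Budget Regime:** A policy with budget $T$ pulls arms $A_1,\dots,A_T$ sequentially and then produces a terminal output. A policy that finishes early spends its remaining pulls on arm 1.

**The $\varepsilon$-Differential Privacy Constraint:** We use the model of Chen et al. (2024). The input is an array $\mathbf x$ whose entry $x_{i,j}\in[0,1]$ is the reward from the $j$th pull of arm $i$. Two arrays are neighbours if they differ in one entry.

**Definition 2.1.** Let $\mathcal M(\mathbf x)$ consist of all arms pulled by a policy on input $\mathbf x$, together with its terminal output. The policy is *$\varepsilon$-DP* if
$$\mathbb P(\mathcal M(\mathbf x)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathbf x')\in E)$$
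for all neighbours $\mathbf x,\mathbf x'$ and all measurable sets $E$.

**Simulation:** A *Gaussian policy* $\pi$ with budget $n$ requests arms $\mathbf z_1,\dots,\mathbf z_n$ adaptively and receives $y_t\sim\mathcal N(\mathbf z_t^\top\theta,1)$. Its *transcript* is $(\mathbf z_t,y_t)_{t\le n}$ together with its terminal output. We denote the law of the transcript by $Q^\pi_\theta$. Any guarantee proved for 1-sub-Gaussian noise holds under $Q_\theta^\pi$.

**Definition 2.2.** A policy *$\delta$-simulates* $\pi$ if, on every instance, the law of its terminal output is within total variation distance $\delta$ of $Q^\pi_\theta$.

## 3 Our Methodology

Privacy is cheap when one arm is pulled many times and only a summary is released. The policy $\pi$, however, may never request the same arm twice. We therefore collect information in a few large blocks, store it, and hand it to $\pi$ one pull at a time.

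**The Max-Det Design:** Chen et al. (2024) select $d$ arms of maximum absolute determinant. We use $2d$ arms.

**Definition 3.1.** A list of arms $\mathbf g_1,\dots,\mathbf g_{2d}$, with repetitions allowed, is a *Max-Det design* if $G=\sum_j\mathbf g_j\mathbf g_j^\top$ is invertible and no replacement of one member by another arm multiplies $\det G$ by more than $1+1/(2d)$.

Local search finds such a design in time polynomial in the size of the input.

**Lemma 3.2.** *For a Max-Det design, $\mathbf a^\top G^{-1}\mathbf a\le1$ for every arm $\mathbf a$.*

**Private Blocks:** The following subroutine processes the real rewards.

**Lemma 3.3.** *For integers $w,\ell\ge1$, there are an integer*
$$m(w,\ell)\le C\Big(w+\frac{\sqrt{w\ell}+\ell}{\varepsilon}\Big)\tag{1}$$
*and an $\varepsilon$-DP map from $[0,1]^{m(w,\ell)}$ to $\mathbb R$ with the following property. If the inputs are i.i.d. with mean $\mu$, the law of the output is within total variation distance $5e^{-\ell}$ of $\mathcal N(\mu,1/w)$.*

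A *block of weight $w$* on an arm applies this map to $m(w,\ell)$ fresh pulls of that arm. Both lemmas are proved in Appendix B.

### 3.1 The Differentially Private Simulation (DP-SIM) Policy

**Policy-Specific Notations:** The policy keeps a matrix $R$ and a vector $\mathbf s$. Ideally $\mathbf s\sim\mathcal N(R\theta,R)$ given everything that $\pi$ has seen, so $R$ is the information not yet handed to $\pi$. Write $\lambda(\mathbf z)=\mathbf z^\top R^{-1}\mathbf z$ for the current $R$. There are two operations.

- **Deposit$(\mathbf z,w)$.** Obtain the output $Y$ of a block of weight $w$ on $\mathbf z$. Set $R\leftarrow R+w\mathbf z\mathbf z^\top$ and $\mathbf s\leftarrow\mathbf s+wY\mathbf z$.
- **Withdraw$(\mathbf z)$**, defined when $\lambda(\mathbf z)<1$. Draw a fresh $\xi\sim\mathcal N(0,1)$ and return
$$y=\mathbf z^\top R^{-1}\mathbf s+\sqrt{1-\lambda(\mathbf z)}\,\xi.$$
Then set $R\leftarrow R-\mathbf z\mathbf z^\top$ and $\mathbf s\leftarrow\mathbf s-y\mathbf z$.

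**Initialisation:** Starting from $R=0$ and $\mathbf s=0$, the policy deposits a block of weight $w_0$ on each member of a Max-Det design. This gives $R=w_0G$.

**Policy Description:** Before serving a request, the policy decides whether to make a deposit on the requested arm. The *threshold rule* gives a deterministic budget. The *random rule* keeps the expected pulls of each arm tied to the requests for that arm.

> **Algorithm 1: DP-SIM**
>
> **Input:** a Gaussian policy $\pi$ with budget $n$; $\varepsilon$; integers $w_0\ge2$ and $\ell\ge1$; a rule.
>
> 1. Initialise $(R,\mathbf s)$.
> 2. For $t=1,\dots,n$:
>    - Receive the request $\mathbf z_t$ from $\pi$, and put $\lambda_t=\lambda(\mathbf z_t)$.
>    - *Threshold rule:* if $\lambda_t>1/w_0$, call Deposit$(\mathbf z_t,w_0)$.
>    - *Random rule:* with probability $\min\{1,5\lambda_t\}$, call Deposit$(\mathbf z_t,\lceil1/\lambda_t\rceil+1)$. In either case, pull $\mathbf z_t$ once more and discard the reward.
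>    - Give $y_t=$ Withdraw$(\mathbf z_t)$ to $\pi$.
> 3. **Return** the transcript of $\pi$.

A deposit of weight $w$ changes $\lambda(\mathbf z_t)$ to $\lambda_t/(1+w\lambda_t)<1/w$. Hence every withdrawal has $\lambda(\mathbf z_t)\le1/2$, and $R$ stays positive definite.

**Remark 1.** For a given sequence of requests and choice of design, DP-SIM is unaffected by invertible linear changes of the features. The dependence on feature scaling in Remark 2 of Chen et al. (2024) therefore does not arise.

## 4 Theoretical Results

Privacy requires no assumption on $\pi$ or on how the rewards are generated.

**Proposition 4.1.** *DP-SIM is $\varepsilon$-DP under either rule, as are the variants in Appendices D and F.*

This is proved in Appendix C. Since the terminal output is the whole transcript, the synthetic rewards may also be published.

### 4.1 The Budget Parameter

Put $L=\log(d/\delta)$ and
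$$\Psi(n)=n+\frac1\varepsilon\min\big\{n,\sqrt{dnL}\big\}.\tag{2}$$
The first term is the non-private budget and the second is the price of privacy. In particular, $\Psi(n)\le2n$ whenever $\varepsilon\ge\sqrt{dL/n}$.

### 4.2 Upper Bounds on the Budget of DP-SIM

**Theorem 4.2.** *For every arm set and every Gaussian policy $\pi$ with budget $n\ge\log(1/\delta)$, there is an $\varepsilon$-DP policy with budget at most $C\Psi(n)$ that $\delta$-simulates $\pi$. It runs $\pi$ once, as a black box.*

Whatever the task, the probability of failure on each instance increases by at most $\delta$. The main step is the following bound, which is independent of $n$ and $K$.

**Lemma 4.3.** *Let $n>d$ and $w_0=\lceil n/d\rceil$. For every sequence of $n$ requests, the threshold rule makes at most $7d$ deposits, including the initial ones.*

The private and non-private policies can also be compared within a single reward model.

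**Corollary 4.4.** *On instances with all means in $[1/8,7/8]$, Theorem 4.2 also holds when $\pi$ is a policy for Bernoulli rewards and $Q_\theta^\pi$ is the law of its Bernoulli transcript.*

These three results are proved in Appendix D. The next result, proved in Appendix E, identifies which arms the extra pulls are spent on.

**Theorem 4.5.** *Run the random rule with $w_0=\ell=\lceil\log(5(n+2d)/\delta)\rceil$, and define*
$$V_t=\ell G+\sum_{j<t}\mathbf z_j\mathbf z_j^\top,\qquad \sigma_t^2=\mathbf z_t^\top V_t^{-1}\mathbf z_t.$$
*On every instance, the run can be coupled to agree, with probability at least $1-\delta$, with an ideal run that has the following properties.*

1. *Its transcript has law $Q^\pi_\theta$.*
2. *Its initialisation uses at most $Cd\ell/\varepsilon$ pulls.*
3. *In round $t$ it pulls only $\mathbf z_t$, and the number $M_t\ge1$ of these pulls satisfies*
$$\mathbb E[M_t\mid\text{transcript}]\le C\Big(1+\frac{\sqrt\ell\,\sigma_t}{\varepsilon}\Big).\tag{3}$$

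The quantity $\sqrt\ell\,\sigma_t$ is the usual confidence width of the requested arm.

When $d$ is large, as in kernel bandits, it can be replaced by the maximum information gain. The following is proved in Appendix F.

**Theorem 4.6.** *Suppose that $1\le\Gamma\le n/4$ and that $\log_2\det(I+\sum_{t\le n}\mathbf z_t\mathbf z_t^\top)\le\Gamma$ for every sequence of $n$ arms. Put $L'=\log(\Gamma/\delta)$. For every Gaussian policy $\pi$ with budget $n$, there is an $\varepsilon$-DP policy with budget at most*
$$C\Big(n+\frac{\sqrt{\Gamma nL'}+\Gamma L'}{\varepsilon}\Big)$$
*such that, on every instance with $\|\theta\|_2\le1$ and for every measurable set $E$ of transcripts,*
$$\mathbb P(\text{output}\in E)\le\sqrt{e\,Q^\pi_\theta(E)}+\delta.$$

### 4.3 Lower Bound on the Budget

The order of the budget in Theorem 4.2 cannot be improved, even if the private policy is designed from scratch and only has to find the best arm.

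**Theorem 4.7.** *Let $d\ge2$ and $n\ge256\log(1/\delta)$. There are an arm set in $\mathbb R^d$ and a finite family of parameters, each with a unique best arm and all means in $[1/8,5/8]$, such that:*

1. *A non-adaptive policy with budget $n$ finds the best arm with probability at least $1-\delta$ throughout the family, under both Gaussian and Bernoulli rewards.*
2. *Every $\varepsilon$-DP policy that finds the best arm with probability at least $1-2\delta$ throughout the family, under Bernoulli rewards, has budget at least $c\Psi(n)$.*

This is proved in Appendix G. Together with Theorem 4.2 and Corollary 4.4, it shows that the worst-case private budget is $\Theta(\Psi(n))$, uniformly in $d,n,\varepsilon$ and $\delta$.

**Remark 2.** The upper bound holds for every task, arm set and instance. The lower bound is a worst-case statement, and particular tasks may cost less.

## 5 Consequences

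**Best Arm Identification:** Let $d\ge2$, let $\mathbf a_*$ be the unique best arm, and let $\Delta_i$ be the gap of arm $i$. The $\mathcal{XY}$-design complexity is
$$\rho^*=\inf_{\omega}\max_{i:\Delta_i>0}\frac{(\mathbf a_*-\mathbf a_i)^\top\big(\sum_j\omega_j\mathbf a_j\mathbf a_j^\top\big)^{-1}(\mathbf a_*-\mathbf a_i)}{\Delta_i^2},$$
where $\omega$ ranges over probability vectors. Averaging the numerator over $i\sim\omega$ and using $\Delta_i\le1$ gives $\rho^*\ge d-1$.

Fiez et al. (2019) show that their policy RAGE returns the best arm within $\tilde O(\rho^*\log(K/\delta))$ pulls with probability at least $1-\delta$. Here $\tilde O$ hides factors polylogarithmic in $1/\Delta_{\min}$. Given $T$, truncate RAGE at the largest $n$ that Theorem 4.2 can afford, and simulate it. The resulting $\varepsilon$-DP policy needs no knowledge of $\theta$ and errs with probability at most $2\delta$ once $T$ reaches
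$$\tilde O\Big(\Big(\rho^*+\frac{\sqrt{d\rho^*}}{\varepsilon}\Big)\log\frac K\delta\Big).\tag{4}$$

Suppose that $K\ge d^2$ and all gaps are of order $\Delta$. Then $\rho^*=O(d/\Delta^2)$, so the hardness in (4) is $O(d/\Delta^2+d/(\varepsilon\Delta))$. The hardness of Chen et al. (2024) is of order $d^2/\Delta^2+d^2/(\varepsilon\Delta)$.

When only a few arms are nearly optimal, their privacy term can be smaller than the one in (4). The bound (3) captures this effect in expectation. For standard basis arms, an arm requested $N_i$ times contributes at most $2\sqrt{N_i}$ to $\sum_t\sigma_t$. If $N_i\asymp\ell/\Delta_i^2$, its privacy cost is therefore $O(\ell/(\varepsilon\Delta_i))$. This explains the form of their two hardness terms.

**Regret:** Let $\pi$ have horizon $T\ge\max\{d,8\}$, and let $\Delta(\mathbf z)$ denote the gap of $\mathbf z$. Apply Theorem 4.5 with $n=T$ and $\delta=1/T$, and stop after $T$ real pulls. Failure of the coupling adds at most 1 to the expected regret. The resulting $\varepsilon$-DP policy thus has expected regret at most
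$$C\Big(\mathrm{Reg}_T(\pi)+\frac{\sqrt{\log T}}{\varepsilon}\,\mathbb E\sum_t\Delta(\mathbf z_t)\sigma_t+\frac{d\log T}{\varepsilon}\Big),\tag{5}$$
where $\mathrm{Reg}_T(\pi)$ and the expectation are computed under $Q_\theta^\pi$.

Lemmas 3.2 and A.2 give
$$\sum_t\sigma_t^2\le2\sum_t\log(1+\sigma_t^2)=2\log\frac{\det V_{T+1}}{\det V_1}\le2d\log(1+T/d).$$
By Cauchy–Schwarz and $\Delta(\mathbf z)^2\le\Delta(\mathbf z)$, the bound (5) is at most
$$C\Big(\mathrm{Reg}_T(\pi)+\frac{\log T}{\varepsilon}\Big(\sqrt{d\,\mathrm{Reg}_T(\pi)}+d\Big)\Big)$$
for every policy and every instance.

For standard basis arms, UCB has $\mathbb EN_i=O(\log T/\Delta_i^2)$ (Lattimore and Szepesvári, 2020, Chapter 7). Then (5) gives $O(\sum_{i:\Delta_i>0}\log T/\Delta_i+K\log T/\varepsilon)$, which is the optimal rate of Sajed and Sheffet (2019).

## 6 Conclusions and Future Work

One private interface serves every Gaussian linear bandit policy, and its worst-case budget is optimal up to a universal constant. That constant is large, the accuracy $\delta$ is fixed in advance, and arms must remain available for repeated pulls. It would be interesting to know whether a budget of $(1+o(1))n$ suffices for Bernoulli rewards with means bounded away from 0 and 1 when $\varepsilon\sqrt{n/(dL)}\to\infty$. Another question is which non-linear reward models admit an analogue of Lemma 4.3.

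---

# Supplementary Material

## A Useful Facts

**Lemma A.1 (Hoeffding, 1963).** *Let $S$ be a sum of $N$ variables in $[0,1]$ that are independent, or are sampled without replacement from a finite population. For $u\ge0$, each of $\mathbb P(S-\mathbb ES\ge u)$ and $\mathbb P(\mathbb ES-S\ge u)$ is at most $e^{-2u^2/N}$.*

**Lemma A.2.** *Let $R\succ0$, $\lambda=\mathbf z^\top R^{-1}\mathbf z$ and $1+x\lambda>0$. Then*
$$\det(R+x\mathbf z\mathbf z^\top)=(1+x\lambda)\det R,\qquad (R+x\mathbf z\mathbf z^\top)^{-1}=R^{-1}-\frac{x}{1+x\lambda}R^{-1}\mathbf z\mathbf z^\top R^{-1}.$$
*For $R_0\succ0$, we also have $\det R/\det R_0\le(\operatorname{tr}(R_0^{-1}R)/d)^d$.*

**Lemma A.3 (Nacu and Peres, 2005).** *Let $\mathcal I\subset(0,1)$ be a closed interval and let $f:\mathcal I\to(0,1)$ be real analytic. There is an algorithm that turns i.i.d. coins of unknown bias $p\in\mathcal I$ into one coin of bias $f(p)$. For each $p\in\mathcal I$, the number $\tau$ of coins used has an exponential tail.*

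The tail bound can be taken uniform in $p$. Indeed,
$$\mathbb P_p(\tau>k)\le\max\Big\{\frac p{p_0},\frac{1-p}{1-p_0}\Big\}^k\,\mathbb P_{p_0}(\tau>k)$$
gives a uniform exponential tail near each $p_0$, and $\mathcal I$ is compact.

## B Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Put $\lambda=\mathbf a^\top G^{-1}\mathbf a$. Replacing $\mathbf g_j$ by $\mathbf a$ multiplies $\det G$ by
$$(1+\lambda)(1-\mathbf g_j^\top G^{-1}\mathbf g_j)+(\mathbf a^\top G^{-1}\mathbf g_j)^2.$$
The sum of these $2d$ factors is $(1+\lambda)d+\lambda$. It is at most $2d+1$ by definition, so $\lambda\le1$. ∎

For Lemma 3.3, we first produce synthetic coins privately and then turn coins into Gaussian variables.

**Lemma B.1.** *Let $N\ge\ell\ge1$ be integers and let $m=32\lceil N+\sqrt{N\ell}/\varepsilon\rceil$. There is an $\varepsilon$-DP map from $[0,1]^m$ to $\{0,\dots,N\}$ with the following property. On i.i.d. inputs with mean $\mu$, its output is within total variation distance $3e^{-\ell}$ of $\mathrm{Bin}(N,p)$, where $p=1/4+\mu/2$.*

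*Proof.* **Construction.** Replace each input $x$ by an independent $\mathrm{Ber}(1/4+x/2)$ bit, and let $X$ be the number of ones. Let $\bar X$ be the point of $\mathcal K=\{m/8,\dots,7m/8\}$ nearest to $X$. Put $\eta=\varepsilon/2$ and
$$h_k(j)=\frac{\binom kj\binom{m-k}{N-j}}{\binom mN},\qquad f_k(j)=\max_{k'\in\mathcal K}e^{-\eta|k'-k|}h_{k'}(j),\qquad Z_k=\sum_{j=0}^Nf_k(j).$$
Output a draw from $f_{\bar X}/Z_{\bar X}$.

**Privacy.** Neighbouring inputs can be coupled so that their values of $\bar X$ differ by at most one. Changing $k$ by one changes each of $f_k(j)$ and $Z_k$ by a factor of at most $e^\eta$. The map is therefore $2\eta$-DP.

**Accuracy.** For $k\in\mathcal K$ and $0\le j\le N$,
$$\frac{h_{k+1}(j)}{h_k(j)}=\frac{(k+1)(m-k-N+j)}{(k+1-j)(m-k)}=1+\frac{m(j-Nk/m)-(N-j)}{(k+1-j)(m-k)}.$$
Since $N\le m/32\le k/4$, the denominator is at least $\frac34k(m-k)\ge m^2/16$. Hence
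$$h_{k+1}(j)\le h_k(j)\Big(1+\frac{16}{m}(j-Nk/m)_+\Big).$$

Let $r=\eta m/16$, so that $r\ge\sqrt{N\ell}$. Let $S\sim h_k$, a hypergeometric variable with mean $Nk/m$. Using $e^\eta\ge1+\eta$ and Lemma A.1,
$$\sum_j\big(h_{k+1}(j)-e^\eta h_k(j)\big)_+\le\frac\eta r\,\mathbb E(S-\mathbb ES-r)_+\le\frac\eta r\int_r^\infty e^{-2u^2/N}du\le\frac{\eta N}{4r^2}e^{-2r^2/N}\le\frac\eta2e^{-\ell}.\tag{6}$$
Exchanging zeros and ones gives the same bound with $h_{k-1}$ in place of $h_{k+1}$.

For $k'>k$ in $\mathcal K$, telescoping gives
$$e^{-\eta(k'-k)}h_{k'}(j)-h_k(j)\le\sum_{i=k}^{7m/8-1}e^{-\eta(i+1-k)}\big(h_{i+1}(j)-e^\eta h_i(j)\big)_+.$$
The right side does not depend on $k'$, and a symmetric bound holds for $k'<k$. Thus $f_k(j)-h_k(j)$ is at most the sum of the two bounds. Summing over $j$ and applying (6),
$$Z_k-1\le\frac{\eta e^{-\ell}}{e^\eta-1}\le e^{-\ell}.$$
As $f_k\ge h_k$, the total variation distance between $f_k/Z_k$ and $h_k$ is at most $1-1/Z_k\le e^{-\ell}$.

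On i.i.d. inputs, $X\sim\mathrm{Bin}(m,p)$. A draw from $h_X$ counts the ones in a random $N$-subset of the bits, so it is exactly $\mathrm{Bin}(N,p)$. Finally, $p\in[1/4,3/4]$ gives $\mathbb P(X\notin\mathcal K)\le2e^{-m/32}\le2e^{-\ell}$. ∎

**Lemma B.2.** *There is a procedure that turns i.i.d. coins of unknown bias $p$ into an exact $\mathcal N(p,1)$ variable. For integers $k,\ell\ge1$, the probability that $k$ calls use more than $28k+56\ell$ coins is at most $2e^{-\ell}$. This remains true if $p$ is chosen adaptively before each call.*

*Proof.* Let $g(y)=\phi(y)e^{y_+}/Z$, where $Z=1/2+\sqrt e\,\Phi(1)\in(1,2)$. Repeat the following trial until it accepts.

Draw $y\sim g$, and then independently draw $J\sim\mathrm{Poi}(|y|)$ and $J'\sim\mathrm{Poi}(1/2)$. Toss $J$ single coins and $J'$ pairs of coins. Accept $y$ if every single coin equals $\mathbf 1\{y>0\}$ and no pair equals $(1,1)$.

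Given $y$, the two conditions are independent and have probabilities $e^{py-y_+}$ and $e^{-p^2/2}$. The density of proposing and accepting $y$ is therefore $\phi(y-p)/Z$. So the output is $\mathcal N(p,1)$, and each trial accepts with probability $1/Z>1/2$, whatever $p$ is.

Consider $r=4k+8\ell$ trials, adding dummy trials if necessary. By Lemma A.1, fewer than $k$ of them accept with probability at most $e^{-r/8}\le e^{-\ell}$. The numbers of coins used by the trials are i.i.d., and
$$\mathbb E\,2^{J+2J'}=e^{3/2}\int g(y)e^{|y|}dy\le e^{3/2}(e^{1/2}+e^2)<2^6.$$
By Markov's inequality, the $r$ trials use more than $7r$ coins with probability at most $2^{-r}\le e^{-\ell}$. ∎

*Proof of Lemma 3.3.* Apply Lemma B.1 with $N=112w+56\ell$, and call its output $S$. The resulting $m$ satisfies (1). Arrange $S$ ones and $N-S$ zeros in uniformly random order. This string is within total variation distance $3e^{-\ell}$ of $N$ i.i.d. coins of bias $p=1/4+\mu/2$.

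Use the string for $4w$ calls of Lemma B.2, and let $\bar y$ be the average of their outputs. Return $2\bar y-1/2$, or return 0 if the string runs out. With unlimited i.i.d. coins, the returned value would be exactly $\mathcal N(\mu,1/w)$. The total error is thus at most $5e^{-\ell}$. Everything after the release of $S$ is post-processing. ∎

## C Proof of Proposition 4.1

Each version reads rewards only through finitely many integer-valued $\varepsilon$-DP releases. These are the counts of Lemma B.1, or the single coins used in Appendix D.

Fix all randomness other than that used inside these releases. The arms pulled and the terminal output are then functions of the sequence of released integers. The entries read by a release are determined by the earlier releases, and are disjoint from all entries read before.

The probability of any complete sequence of releases is therefore a product with one factor per release. Changing one entry of the array affects at most one factor, and changes it by a factor of at most $e^\varepsilon$. Summing over sequences and averaging over the fixed randomness proves the claim. ∎

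## D Proof of Theorem 4.2

An *ideal run* is a run in which every block of weight $w$ on $\mathbf z$ returns a fresh, exact $\mathcal N(\mathbf z^\top\theta,1/w)$ variable. It is still charged $m(w,\ell)$ pulls. We implement the random rule with independent uniform variables $U_1,\dots,U_n$.

**Lemma D.1.** *Under either rule, the transcript of an ideal run has law $Q^\pi_\theta$ and is independent of $(U_1,\dots,U_n)$. If at most $B$ deposits are ever made, the real and ideal runs can be coupled to agree with probability at least $1-5Be^{-\ell}$.*

*Proof.* Fix $U_1,\dots,U_n$. The deposit decisions, and hence $R$, are then functions of the requests so far. We show by induction that, given the history and internal randomness of $\pi$,
$$\mathbf s\sim\mathcal N(R\theta,R).\tag{7}$$
This holds at the start. A request is a function of the conditioning variables, so it preserves (7). A deposit adds an independent $\mathcal N(w\mathbf z\mathbf z^\top\theta,w\mathbf z\mathbf z^\top)$ vector, so it also preserves (7).

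At a withdrawal, $(\mathbf s,y)$ is conditionally jointly Gaussian, with
$$\mathbb Ey=\mathbf z^\top\theta,\qquad\operatorname{Var}y=\lambda(\mathbf z)+1-\lambda(\mathbf z)=1,\qquad\operatorname{Cov}(\mathbf s,y)=\mathbf z.$$
Hence $y$ has the conditional law of a Gaussian reward. The vector $\mathbf s-y\mathbf z$ is uncorrelated with $y$, and so is independent of it. Its mean is $(R-\mathbf z\mathbf z^\top)\theta$ and its covariance is $R-\mathbf z\mathbf z^\top$. Thus (7) still holds after $y$ is revealed.

The transcript therefore has law $Q^\pi_\theta$ for every value of $U_1,\dots,U_n$, which proves the first claim. For the second, give both runs the same auxiliary randomness and couple successive block outputs maximally. Each block uses fresh rewards, so Lemma 3.3 applies conditionally on the past. A union bound completes the proof. ∎

*Proof of Lemma 4.3.* Let $R_0=w_0G$, and let $B$ count the deposits after initialisation. Each of these multiplies $\det R$ by $1+w_0\lambda_t>2$. Each withdrawal multiplies it by at least $1-1/w_0$, which is at least $4^{-1/w_0}$ because $w_0\ge2$.

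By Lemma 3.2, each deposit increases $\operatorname{tr}(R_0^{-1}R)$ by at most one, and withdrawals do not increase it. Since $n/w_0\le d$, Lemma A.2 shows that the final $R$ satisfies
$$2^B4^{-d}\le\frac{\det R}{\det R_0}\le\Big(1+\frac Bd\Big)^d.$$
So $\beta=B/d$ satisfies $2^\beta\le4(1+\beta)$, which forces $\beta<5$. Adding the $2d$ initial deposits proves the lemma. ∎

*Proof of Theorem 4.2.*

**Case 1: $n\ge dL$.** Here $n>2d$, since $L\ge\log8$. Use the threshold rule with $w_0=\lceil n/d\rceil$ and $\ell=\lceil\log(35d/\delta)\rceil\le CL$. By Lemmas 4.3 and D.1, the simulation error is at most $35de^{-\ell}\le\delta$. By (1), the number of pulls is at most
$$7d\,m(w_0,\ell)\le C\Big(n+\frac{\sqrt{dnL}+dL}{\varepsilon}\Big)\le C\Psi(n).$$

**Case 2: $n<dL$.** Now $\Psi(n)\ge n/\varepsilon$, and a simpler variant suffices. To make one coin for an arm with mean $\mu$, pull it $\lceil2/\varepsilon\rceil$ times and release a $\mathrm{Ber}(1/4+\bar x/2)$ bit, where $\bar x$ is the average reward. Both outcomes have probability at least $1/4$, and one reward changes these probabilities by at most $\varepsilon/4$. The bit is thus $\varepsilon$-DP, and its law is exactly $\mathrm{Ber}(1/4+\mu/2)$.

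Answer each request with $2\bar y-1/2$, where $\bar y$ averages four calls of Lemma B.2 on such coins. This answer is exactly $\mathcal N(\mu,1)$. Stop with an arbitrary output if more than $112n+56\lceil\log(2/\delta)\rceil$ coins are needed, which has probability at most $\delta$. The budget is at most $Cn/\varepsilon$, because $n\ge\log(1/\delta)$.

Privacy in both cases is Proposition 4.1. ∎

*Proof of Corollary 4.4.* If $y\sim\mathcal N(\mu,1)$, then $\mathbf 1\{y>0\}$ is a coin of bias $\Phi(\mu)$. Apply Lemma A.3 to $f=\Phi^{-1}$ on $[\Phi(1/8),\Phi(7/8)]$. This produces an exact $\mathrm{Ber}(\mu)$ reward from $\tau$ Gaussian pulls, where $\mathbb Ee^{c\tau}\le2$ uniformly in $\mu$ for some universal $c\in(0,1]$.

By iterated conditioning and Markov's inequality, the $n$ requests need more than $n'=\lceil(n\log2+\log(2/\delta))/c\rceil$ Gaussian pulls with probability at most $\delta/2$. Truncate at $n'\le Cn$, and apply Theorem 4.2 to the resulting Gaussian policy with accuracy $\delta/2$. ∎

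## E Proof of Theorem 4.5

There are at most $n+2d$ deposits, so Lemma D.1 gives the coupling and property 1. Property 2 follows from (1) with $w=\ell$.

For property 3, condition on the transcript of the ideal run. By Lemma D.1, the requests are now fixed and the $U_t$ remain independent and uniform. Let $\Sigma_t$ be the value of $R^{-1}$ at the start of round $t$. We claim that
$$\mathbb E\,\Sigma_t\preceq V_t^{-1}.\tag{8}$$
Equality holds for $t=1$. A round with $\mathbf z_t=0$ changes nothing and has $M_t=1$, so assume $\lambda_t>0$.

Put $q=\min\{1,5\lambda_t\}$ and $w=\lceil1/\lambda_t\rceil+1$. Round $t$ adds $x\mathbf z_t\mathbf z_t^\top$ to $R$, where $x=w-1$ with probability $q$ and $x=-1$ otherwise. We have
$$\mathbb E\Big[\frac{x}{1+x\lambda_t}\,\Big|\,\Sigma_t\Big]\ge\frac1{1+\lambda_t}.\tag{9}$$
If $q=1$, this holds because $x\ge1$. Otherwise $\lambda_t<1/5$, and $w-1\ge1/\lambda_t$ shows that the left side is at least
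$$\frac{5\lambda_t}{2\lambda_t}-\frac1{1-\lambda_t}>1.$$

By (9) and Lemma A.2, $\mathbb E[\Sigma_{t+1}\mid\Sigma_t]\preceq F(\Sigma_t)$, where $F(\Sigma)=(\Sigma^{-1}+\mathbf z_t\mathbf z_t^\top)^{-1}$. The identity
$$\mathbf u^\top F(\Sigma)\mathbf u=\min_{\alpha\in\mathbb R}\big\{(\mathbf u-\alpha\mathbf z_t)^\top\Sigma(\mathbf u-\alpha\mathbf z_t)+\alpha^2\big\}$$
shows that $F$ is monotone and concave in the positive semidefinite order. Hence
$$\mathbb E\Sigma_{t+1}\preceq F(\mathbb E\Sigma_t)\preceq F(V_t^{-1})=V_{t+1}^{-1}.$$
This proves (8), and so $\mathbb E\lambda_t\le\sigma_t^2$.

If $\lambda_t<1/5$, then $qw\le5+10\lambda_t\le7$. Otherwise $qw=w\le6$. In both cases $q\sqrt w\le\sqrt{7q}\le\sqrt{35\lambda_t}$. By (1),
$$\mathbb E[M_t\mid\Sigma_t]=1+q\,m(w,\ell)\le C\Big(1+\frac{\sqrt{\ell\lambda_t}+\ell\lambda_t}{\varepsilon}\Big).$$
On taking expectations, Jensen's inequality lets us replace $\lambda_t$ by $\sigma_t^2$. Lemma 3.2 gives $\ell\sigma_t^2\le1$, so $\ell\sigma_t^2\le\sqrt\ell\,\sigma_t$. This proves (3). ∎

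## F Proof of Theorem 4.6

Replace the initialisation by $R=I$ and $\mathbf s\sim\mathcal N(0,I)$, which uses no pulls. Run the threshold rule with $w_0=\lfloor n/(2\Gamma)\rfloor$ and $\ell=\lceil\log(90\Gamma/\delta)\rceil$. Note that $w_0\ge\max\{2,n/(4\Gamma)\}$.

Let $B$ be the number of deposits. As in the proof of Lemma 4.3, the final $R$ satisfies
$$\log_2\det R\ge B-2n/w_0\ge B-8\Gamma.$$
The deposits add $Bw_0$ terms of the form $\mathbf z\mathbf z^\top$, which we split into groups of at most $n$. For positive semidefinite $P,P'$, we have $\det(I+P+P')\le\det(I+P)\det(I+P')$. Therefore
$$\log_2\det R\le\lceil Bw_0/n\rceil\,\Gamma\le\Gamma+B/2.$$
It follows that $B\le18\Gamma$, and (1) gives the stated budget. The real and ideal runs can be coupled to agree with probability at least $1-90\Gamma e^{-\ell}\ge1-\delta$.

Had the ideal run started from $\mathbf s\sim\mathcal N(\theta,I)$, the invariant (7) would hold and its transcript would have law $Q^\pi_\theta$. The density of $\mathcal N(0,I)$ with respect to $\mathcal N(\theta,I)$ has second moment $e^{\|\theta\|_2^2}\le e$. By Cauchy–Schwarz, the ideal run started from $\mathcal N(0,I)$ gives $E$ probability at most $\sqrt{e\,Q^\pi_\theta(E)}$. Adding $\delta$ completes the proof. ∎

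## G Proof of Theorem 4.7

The second bound below is a version of the inequality of Azize and Basu (2022). We include a proof for the present model.

**Lemma G.1.** *Consider an $\varepsilon$-DP policy with finite budget and finitely many terminal outputs. Let $P,P'$ be the laws of its arms and terminal output on Bernoulli instances with means $\mu_i,\mu_i'\in[1/8,7/8]$. Let $N_i$ count its pulls of arm $i$. Then*
$$\mathrm{KL}(P\|P')\le\min\Big\{10\sum_i\mathbb E_P[N_i](\mu_i-\mu_i')^2,\ \ 2\varepsilon\sum_i\mathbb E_P[N_i]\,|\mu_i-\mu_i'|\Big\}.$$

*Proof.* The first bound follows from data processing, the chain rule, and the inequality $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

For the second, fix an outcome $o$, which determines the counts $N_i(o)$. The probability of $o$ given the array depends only on the first $N_i(o)$ entries of each arm $i$. Change the means of these entries one at a time.

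As a function of one such mean $p$, the probability of $o$ is $(1-p)q_0+pq_1$. By privacy, $q_0$ and $q_1$ are within a factor $e^\varepsilon$ of each other. Changing $p$ to $p'$ thus changes the probability by a factor of at most
$$1+(e^\varepsilon-1)|p-p'|\le e^{2\varepsilon|p-p'|}.$$
Hence $\log(P(o)/P'(o))\le2\varepsilon\sum_iN_i(o)|\mu_i-\mu_i'|$ whenever $P(o)>0$. Take the expectation under $P$. ∎

*Proof of Theorem 4.7.* Write $L_k=\log(k/\delta)$. Let $k$ be the largest integer in $[1,d-1]$ with $256kL_k\le n$, and put
$$\Delta=\sqrt{4kL_k/n}\le1/8.$$

Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis. The arms are:

- the *probes* $\mathbf e_0/2+\mathbf e_i$, for $1\le i\le k$;
- the *candidates* $\mathbf e_0+\frac1k\sum_{i=1}^ku_i\mathbf e_i$, for $u\in\{\pm1\}^k$;
- the vectors $\mathbf e_i$, for $i>k$.

For $v\in\{\pm1\}^k$, define a parameter by $\theta_0=1/2$, $\theta_i=v_i\Delta$ for $1\le i\le k$, and $\theta_i=1/4$ for $i>k$. All means lie in $[1/8,5/8]$, and candidate $v$ is the unique best arm.

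**Part 1.** Pull each probe $\lfloor n/k\rfloor\ge n/(2k)$ times, and estimate $v_i$ by comparing the average reward of probe $i$ with $1/4$. Under either reward model, the error probability is at most $k\exp(-n\Delta^2/(4k))=\delta$.

**Part 2.** Consider an $\varepsilon$-DP policy with budget $T$ and error at most $2\delta$ throughout the family. Let $P_v$ be the law of its arms and recommendation under $v$, and let $E_v$ be the event that it recommends candidate $v$. Let $v^i$ be $v$ with coordinate $i$ flipped. Let $D$ be the average of $\mathrm{KL}(P_v\|P_{v^i})$ over uniform $v$ and $i$.

Flipping coordinate $i$ moves the mean of probe $i$ by $2\Delta$ and the mean of each candidate by $2\Delta/k$. It leaves the other means unchanged. Averaging each bound of Lemma G.1 over $i$ gives
$$D\le\frac Tk\min\{40\Delta^2,\,4\varepsilon\Delta\}.\tag{10}$$

Data processing gives
$$\mathrm{KL}(P_v\|P_{v^i})\ge(1-2\delta)\log\frac1{P_{v^i}(E_v)}-\log2.$$
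For each $v$, the events $E_{v^1},\dots,E_{v^k}$ are disjoint and are errors under $P_v$. After reindexing, the average of $P_{v^i}(E_v)$ is therefore at most $2\delta/k$. Jensen's inequality and $L_k\ge\log8$ yield
$$D\ge\frac34\log\frac k{2\delta}-\log2\ge\frac{L_k}6.\tag{11}$$

Combining (10) and (11),
$$T\ge\max\Big\{\frac n{960},\ \frac{\sqrt{nkL_k}}{48\varepsilon}\Big\}.$$
If $k=d-1$, then $kL_k\ge dL/4$. If $k<d-1$, maximality gives $n<256(k+1)L_{k+1}\le1024\,kL_k$, and so $\sqrt{nkL_k}\ge n/32$. In both cases $T\ge c\Psi(n)$. ∎
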